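# Mixability of Integral Losses: a Direct Proof from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Korotin, V'yugin and Burnaev that an integral of an $\eta$-mixable (exp-concave) loss is again $\eta$-mixable (exp-concave) under point-wise aggregation. Their proof quotes the continuous form of Hölder's inequality, and the instance it quotes is itself the theorem for the logarithmic loss. Our proof applies $z\le e^{z}-1$ once and then integrates once. It uses neither Hölder's nor Jensen's inequality and needs no auxiliary lemma. It covers the theorem in full, including outcome-dependent measures and divergent integrals.

## 1. Introduction

In prediction with expert advice [1], a learner plays $T$ rounds with the help of $N$ experts. In round $t$ the experts announce forecasts $\gamma_t^1,\dots,\gamma_t^N\in\Gamma$, and the learner answers with $\overline\gamma_t\in\Gamma$. An outcome $\omega_t\in\Omega$ then appears, and every forecast is scored by a loss function $\lambda:\Gamma\times\Omega\to\mathbb R_+$. The learner is judged by the regret

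$$R_T=\sum_{t=1}^T\lambda(\overline\gamma_t,\omega_t)-\min_{n}\sum_{t=1}^T\lambda(\gamma^n_t,\omega_t).$$

When $\lambda$ is $\eta$-mixable, Vovk's aggregating algorithm (AA) guarantees $R_T\le\frac{\log N}{\eta}$ for every $T$ [1]. It is therefore useful to know which operations on losses preserve mixability.

For **vector-valued forecasts**, Adamskiy et al. [2, Lemma 1] showed that averaging over finitely many coordinates does so. Their tool is Hölder's inequality for several functions. For **probabilistic forecasts**, V'yugin and Trunov [3] combined that result with a discretisation and a passage to the limit to handle the continuous ranked probability score (CRPS). Dhanuka et al. [4] recently followed the same plan for a continuum of experts.

The general case of **function-valued forecasts** was settled by Korotin, V'yugin and Burnaev [5], who introduced the following notion.

**Definition 1 (Integral loss function).** Let $\Gamma,\Omega,\mathcal X$ be measurable spaces and let $\lambda:\Gamma\times\Omega\to\mathbb R_+$ be jointly measurable. Write $\mathcal M(\Gamma^{\mathcal X})$ and $\mathcal M(\Omega^{\mathcal X})$ for the measurable maps from $\mathcal X$ to $\Gamma$ and to $\Omega$. Suppose that each $\omega\in\mathcal M(\Omega^{\mathcal X})$ comes with a measure $\mu_\omega$ on $\mathcal X$ and a measurable weight $u_\omega\ge0$ such that $\int u_\omega\,d\mu_\omega=1$. The *$\mathcal X$-integral $\lambda$-loss* of a forecast $\gamma\in\mathcal M(\Gamma^{\mathcal X})$ is

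$$\lambda_{u,\mu}(\gamma,\omega)=\int_{\mathcal X}\lambda\big(\gamma(x),\omega(x)\big)\,u_\omega(x)\,d\mu_\omega(x).$$

We allow the integral to equal $+\infty$ and put $e^{-\infty}=0$.

The main result of [5] is that $\lambda_{u,\mu}$ inherits mixability and exp-concavity from $\lambda$, with the same $\eta$. The proof given there is the only published proof of the general statement that we know. It rests on the continuous form of Hölder's inequality [6]. For exp-concave losses and a fixed measure, the fact had also been noted in statistical learning, see [7].

Our proof is built from **known ideas**. The closest earlier argument is that of Zhdanov and Kalnishkan [8, Lemma 3] for the Brier loss, which extends a lemma of Haussler, Kivinen and Warmuth [9]. They move the learner's loss into the exponent and use convexity of the exponential. The same rewriting underlies the predictor condition of van Erven et al. [10]. The weights that we use are those produced by the AA update, and they solve the variational problem studied by Reid et al. [11]. Normalising and then applying $z\le e^z-1$ is the device of Pólya's proof of the AM–GM inequality [12, Chapter 2] and of the textbook proof of Gibbs' inequality.

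**This paper contributes the following.**

1. We prove the theorem of [5] directly from the definition of mixability. The whole computation is the single line (4).
2. We show that the same proof covers losses of either sign, such as the one behind the Kullback–Leibler divergence.

**Plan of the paper.** Section 2 fixes the definitions, and Section 3 contains the theorem and its proof. Section 4 compares the proof with other routes, which are listed in Table 1. Section 5 gives two applications to probabilistic forecasting.

## 2. Preliminaries

Throughout, $\eta>0$, and $\Delta_N$ is the set of probability vectors $\alpha=(\alpha^1,\dots,\alpha^N)$.

**Definition 2 (Mixable loss function).** A loss $\lambda$ is *$\eta$-mixable* if for every $N$ there is a **substitution function** $\Sigma_\lambda:\Gamma^N\times\Delta_N\to\Gamma$ with the following property. For all $\gamma^1,\dots,\gamma^N\in\Gamma$ and $\alpha\in\Delta_N$, the forecast $\overline\gamma=\Sigma_\lambda(\{\gamma^n,\alpha^n\}_{n=1}^N)$ satisfies

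$$e^{-\eta\lambda(\overline\gamma,\omega)}\ \ge\ \sum_{n=1}^N\alpha^n e^{-\eta\lambda(\gamma^n,\omega)}\qquad\text{for all }\omega\in\Omega.\tag{1}$$

**Definition 3 (Exponentially concave loss function).** Let $\Gamma$ be a convex set. A loss $\lambda$ is *$\eta$-exp-concave* if the weighted average $\sum_n\alpha^n\gamma^n$ is a substitution function for it.

**Example 1 (Square loss).** On $\Gamma=\Omega=[0,1]$, the loss $(\gamma-\omega)^2$ is $\frac12$-exp-concave [13]. It is also $2$-mixable [9, 14], with

$$\Sigma_{\mathrm{sq}}\big(\{\gamma^n,\alpha^n\}_{n=1}^N\big)=\frac12+\frac14\log\frac{\sum_n\alpha^ne^{-2(1-\gamma^n)^2}}{\sum_n\alpha^ne^{-2(\gamma^n)^2}}.$$

**Example 2 (Logarithmic loss).** On $\Gamma=(0,1]$, the loss $\lambda(\gamma,\omega)=-\log\gamma$ is $1$-exp-concave, and (1) holds with equality.

## 3. Mixability (Exp-Concavity) of Integral Losses

We now state the result of [5, Theorem 3.1] and prove it.

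**Theorem 3.1 (Mixability & Exp-concavity of Integral Losses).** *In the setting of Definition 1, let $\lambda$ be $\eta$-mixable with a measurable substitution function $\Sigma_\lambda$. Then $\lambda_{u,\mu}$ is $\eta$-mixable, and the point-wise rule*

$$\overline\gamma(x)=\Sigma_\lambda\big(\{\gamma^n(x),\alpha^n\}_{n=1}^N\big),\qquad x\in\mathcal X,\tag{2}$$

*is a substitution function for it. In particular, if $\Sigma_\lambda$ is the weighted average, then $\lambda_{u,\mu}$ is $\eta$-exp-concave.*

Rule (2) involves neither $u$ nor $\mu$, so one forecast serves all admissible pairs at once.

The only inequality that we need is $z\le e^z-1$ for real $z$. It holds because $e^z-1-z$ vanishes at $0$ and its derivative has the sign of $z$.

Fix forecasts $\gamma^n\in\mathcal M(\Gamma^{\mathcal X})$, weights $\alpha\in\Delta_N$ and an outcome $\omega\in\mathcal M(\Omega^{\mathcal X})$. Let $P$ be the probability measure $dP=u_\omega\,d\mu_\omega$. Denote the point-wise losses of the learner and of the experts by

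$$h(x)=\lambda\big(\overline\gamma(x),\omega(x)\big),\qquad l^n(x)=\lambda\big(\gamma^n(x),\omega(x)\big).$$

The functions $\overline\gamma$, $h$ and $l^n$ are measurable, being compositions of measurable maps. The integral losses are $H=\int h\,dP$ and $L^n=\int l^n\,dP$. Inequality (1) for $\lambda_{u,\mu}$ says that $H$ does not exceed the **mixloss** $m$:

$$H\ \le\ m:=-\frac1\eta\log\sum_{n=1}^N\alpha^ne^{-\eta L^n}.\tag{3}$$

**Proof.** We may assume $m<\infty$. The numbers $\beta^n=\alpha^ne^{\eta(m-L^n)}$ then sum to $1$. Below, $n$ runs only over the indices with $\beta^n>0$. For these $L^n<\infty$, and we put

$$z^n(x)=\eta\,\big[h(x)-m+L^n-l^n(x)\big].$$

For every $x\in\mathcal X$,

$$\sum_n\beta^nz^n(x)\ \le\ \sum_n\beta^n\big(e^{z^n(x)}-1\big)\ =\ \sum_n\alpha^ne^{\eta[h(x)-l^n(x)]}-1\ \le\ 0,\tag{4}$$

where the last step is (1) at the point $x$, multiplied by $e^{\eta h(x)}$.

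Each $z^n$ is the sum of $\eta h\ge0$ and an integrable function, and all the $z^n$ have the **same integral** $\eta(H-m)\in(-\infty,+\infty]$. Integrating (4) with respect to $P$ therefore gives $\eta(H-m)\le0$, which is (3). ∎

If $\Sigma_\lambda$ is the weighted average, then (2) is the weighted average of the functions $\gamma^n$. The claim on exp-concavity is thus a special case of what we have proved.

**Corollary 3.1.1 (Signed losses).** *Let $\lambda$ take arbitrary real values, and keep the other assumptions of Theorem 3.1. Then (3) holds whenever the negative parts of $h,l^1,\dots,l^N$ are $P$-integrable.*

**Proof.** The assumption gives $H,L^n,m\in(-\infty,+\infty]$, and it bounds each $z^n$ below by an integrable function. The proof above used $\lambda\ge0$ for nothing else. ∎

## 4. Comparison of Proofs

A proof can be made to look short by quoting a strong enough result. In this section we therefore compare the routes to Theorem 3.1 together with the results that they quote.

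### 4.1. Table of Routes

The first two rows of Table 1 are published proofs. The next three are proofs that one can assemble from standard tools, although we have not seen them written out for the general theorem.

| Route | Scope | Results quoted | Further steps |
|---|---|---|---|
| Discretisation [3, 4] | CRPS | Hölder's inequality for several functions | Grid error bounds, passage to the limit |
| Original proof [5] | General | Continuous Hölder inequality | Logarithm, integration, exponentiation |
| Concavity of the mixloss | General | Convexity of log-sum-exp, multivariate Jensen inequality | Removal of infinite losses, integration |
| Duality, after [11] | General | Variational formula for the mixloss | Choice of the minimiser, integration |
| Excess losses, after [8, 10] | General | Jensen's inequality for integrals | Removal of infinite losses, the case $H=\infty$, integration |
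| **Section 3** | General | None | Line (4) over the experts with $\beta^n>0$, integration |

*Table 1: Routes to the mixability of integral losses.*

### 4.2. Hölder's Inequality and Concavity of the Mixloss

The decisive step in [5] applies the inequality

$$\sum_{n=1}^N\alpha^n\exp\int\log f^n\,dP\ \le\ \exp\int\log\Big[\sum_{n=1}^N\alpha^nf^n\Big]dP\tag{5}$$

to the functions $f^n=e^{-\eta l^n}:\mathcal X\to(0,1]$. For functions with values in $(0,1]$, inequality (5) is **exactly Theorem 3.1** for the loss of Example 2. So the argument of [5] reduces the theorem to its logarithmic case and leaves that case to the literature. Section 3 proves all cases at once, including this one, and its computation is shorter than that reduction alone.

The route through concavity has the same feature. Concavity of the mixloss as a function of $(L^1,\dots,L^N)\in\mathbb R_+^N$ is inequality (5) on a two-point space $\mathcal X$. It has to be proved first, and then extended to a general $P$ by the multivariate Jensen inequality.

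### 4.3. Duality and Excess Losses

The variational formula of [11] expresses the mixloss as

$$m=\min_{q\in\Delta_N}\Big[\sum_nq^nL^n+\frac1\eta\sum_nq^n\log\frac{q^n}{\alpha^n}\Big].$$

The minimiser is $q=\beta$, which explains our choice of weights. The proof in Section 3 uses neither this formula nor relative entropy. It needs only the definition of $\beta$ and the identity $\sum_n\beta^n=1$.

The argument of [8], carried over to integrals, reads

$$\sum_n\alpha^ne^{\eta(H-L^n)}\le\sum_n\alpha^n\int e^{\eta(h-l^n)}\,dP\le1,$$

with the sums taken over the experts of finite loss. It calls on Jensen's inequality for each expert. It also needs either a preliminary proof that $H<\infty$ or a version of Jensen's inequality for infinite means. This is the nearest alternative, and our saving over it is modest. In (4) the inequality is applied to real numbers before any integration, and only an affine expression in the losses is integrated. Finiteness of $H$ is then part of the conclusion.

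## 5. Application to Probabilistic Forecasts

Since Theorem 3.1 is unchanged, the new proof can replace the old one wherever the theorem is used. We illustrate this with two losses treated in [5].

### 5.1. Continuous Ranked Probability Score

For distribution functions $F,G$ on $[a,b]$, let

$$\mathrm{CRPS}(F,G)=\int_a^b\big(F(x)-G(x)\big)^2dx.$$

This is $b-a$ times the integral square loss for the uniform measure on $[a,b]$.

The map $\Sigma_{\mathrm{sq}}$ of Example 1 is continuous and non-decreasing in each $\gamma^n\in[0,1]$. It sends $(0,\dots,0)$ to $0$ and $(1,\dots,1)$ to $1$. Hence, applied point-wise, it turns distribution functions into a distribution function, and so does the weighted average. By Theorem 3.1, CRPS is $\frac2{b-a}$-mixable and $\frac1{2(b-a)}$-exp-concave.

### 5.2. Kullback–Leibler Divergence

For distributions $\gamma,\omega$ with positive densities $p_\gamma,p_\omega$ with respect to a measure $\mu$, let

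$$\mathrm{KL}(\omega\|\gamma)=\int_{\mathcal X}\log\frac{p_\omega(x)}{p_\gamma(x)}\;p_\omega(x)\,d\mu(x).$$

This is an integral loss with weight $u_\omega=p_\omega$ and base loss $\lambda(r,s)=\log(s/r)$ on $(0,\infty)^2$. The base loss is $1$-exp-concave, because $e^{-\lambda(r,s)}=r/s$ is linear in $r$.

Since $\lambda$ takes both signs, we use Corollary 3.1.1. For any forecast $\gamma$, including a mixture of the experts' forecasts, the negative part of $\log(p_\omega/p_\gamma)$ is at most $p_\gamma/p_\omega$. This ratio has integral $1$ with respect to $p_\omega\,d\mu$. Hence KL is $1$-exp-concave, and the mixture is an aggregated forecast.

## 6. Conclusion

We have derived the mixability (exp-concavity) of integral losses from the inequality $z\le e^z-1$ and the linearity and monotonicity of the integral. The step that makes this possible is to average over the experts with the weights $\beta^n$ that AA assigns after the outcome is revealed. The instance of the continuous Hölder inequality on which the original proof depends follows as a special case.
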